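# A SHORT PROOF OF THE OPTIMALITY OF THE SCORE TRANSFORMATION IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Anbar's theorem concerns Robbins–Monro procedures with steps $A/n$ and i.i.d. additive errors of finite positive Fisher information. It states that, within a regular class of transformations containing the score function, only multiples of the score minimize the asymptotic variance. We obtain the theorem by expanding one square, and we give a short direct proof of the underlying normal limit.

*Key words and phrases.* Robbins–Monro procedure, score function, asymptotic variance, weighted sums.

**0. Summary.** Under the assumptions of Section 2, the excess of the asymptotic variance over the information bound is a positive multiple of a squared distance from the normalized score. This identity gives the best gain, the best transformation and its uniqueness together. The variance formula is proved, whenever its denominator is positive, by telescoping the recursion. No result from the theory of stochastic approximation is assumed.

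**1. Introduction.** The procedure of Robbins and Monro [13] locates the zero $\theta$ of a function $M$ which is observed with error. Suppose that the observation at $X_n$ is $Y_n=M(X_n)+\varepsilon_n$, where the $\varepsilon_n$ are independent with common density $f$. Given a real number $X_1$, a gain $A>0$ and a transformation $g$, put

$$X_{n+1}=X_n-An^{-1}g(Y_n),\qquad n=1,2,\cdots. \tag{1}$$

The main theorem of Anbar ([2], Theorem 1) says that, under regularity conditions, the asymptotic variance of $n^{1/2}(X_n-\theta)$ is minimized by taking $g$ proportional to $f'/f$, and by no other transformation. Abdelhamid [1] found the result independently. Fabian [7] attained the same variance without knowledge of $f$.

The proof in [2] takes consistency from Blum [4] and normality from Sacks [16]. It then minimizes over $A$, bounds the result by the Cauchy–Schwarz inequality, computes the variance for the score, and examines the case of equality. In Section 3 these four operations are replaced by the single identity (4). Completing a square is a familiar way to prove the information inequality, and also to optimize the gain for fixed observations (on the latter problem see Benveniste, Métivier and Priouret [3], and Devraj and Meyn [5]). Here one square does both jobs, because (1) depends only on the product $Ag$.

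Most of the work in a complete proof lies in the limit theorem. The simplest earlier route known to us is that of Fabian [6], written out in one dimension by Renlund [12]. It uses a recursion for characteristic functions, Chung's lemma on numerical recursions, an adapted modification of the coefficients, and a comparison with an auxiliary process. Section 4 needs none of these, nor a martingale central limit theorem. Part of the saving comes from the i.i.d. errors of Anbar's problem, since [6] and [16] allow more general noise.

The ingredients of Section 4 have precedents. Approximation of the process by weighted sums of i.i.d. variables appears in Kersting [10], which is the closest earlier work; see also Lai and Robbins [11] and Ruppert [15]. The supermartingale argument for consistency is that of Gladyshev [8] and Robbins and Siegmund [14]. Egorov's theorem is also used in Fabian's method. We combine these ideas so that no rate of almost sure convergence and no modified process is needed.

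**2. Preliminaries and assumptions.** Let $\varepsilon$ have density $f$ and distribution $F$. Write $\langle g,h\rangle=Eg(\varepsilon)h(\varepsilon)$ and $\|g\|^2=\langle g,g\rangle$. The following two assumptions are in force throughout.

ASSUMPTION (A 1). *$M$ is Borel measurable, $M(\theta)=0$, and $M'(\theta)=\alpha>0$.*

ASSUMPTION (A 2). *$f$ is differentiable almost everywhere, and the score $\psi=-f'/f$, taken as zero where undefined, satisfies $0<I<\infty$, where $I=\|\psi\|^2$.*

Let $\mathscr G$ consist of the Borel functions $g$ for which $M_g(x)=Eg(M(x)+\varepsilon)$ exists for all $x$ and the following conditions hold.

(G1): $|M_g(x)|\le K_1|x-\theta|$ for some $K_1$ and all $x$, and $(x-\theta)M_g(x)$ has a positive infimum on every compact set not containing $\theta$.

(G2): $\sup_x \operatorname{Var}g(M(x)+\varepsilon)<\infty$.

(G3): At $t=0$, the function $Eg(\varepsilon+t)$ has derivative $\langle g,\psi\rangle$, and the function $Eg^2(\varepsilon+t)$ is continuous.

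REMARK. Every transformation allowed in [2] belongs to $\mathscr G$. Our (G1) follows from the sign condition and the bounds $K|x-\theta|\le|M_g(x)|\le K_1|x-\theta|$ imposed there. Our (G2) is part of the condition of the same name. Our (G3) restates parts (i) and (iii) of Anbar's third condition: since $f'=0$ almost everywhere on $\{f=0\}$, we have $-\int gf'=\langle g,\psi\rangle$.

For $g\in\mathscr G$, these conditions and the chain rule give

$$Eg(\varepsilon)=0,\qquad \|g\|<\infty,\qquad M_g'(\theta)=\alpha\langle g,\psi\rangle\ge0. \tag{2}$$

For $A>0$ put $a=A\alpha\langle g,\psi\rangle$. Call the pair $(A,g)$ *admissible* if $a>\frac12$, and in that case set

$$\sigma^2_{A,g}=\frac{\|Ag\|^2}{2a-1}. \tag{3}$$

This is the quantity minimized in [2], where it is formula (8). Admissibility says only that its denominator is positive. Section 4 proves that it is the asymptotic variance of (1).

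**3. Optimization problem.** Put

$$h_0=\frac{\psi}{\alpha I},\qquad v=\frac1{\alpha^2I}.$$

THEOREM 1. *Assume* (A 1) *and* (A 2). *Every admissible pair satisfies $\sigma^2_{A,g}\ge v$, with equality if and only if $Ag=h_0$ a.e. $[F]$.*

*If $g_0=cf'/f$ belongs to $\mathscr G$ for some $c\ne0$, then the bound is attained by $g_0$ with the gain $A_0=-1/(c\alpha I)$, and every minimizing transformation is a positive multiple of $g_0$ a.e. $[F]$.*

PROOF. Since $\|h_0\|^2=v$ and $\langle Ag,h_0\rangle=av$,

$$\|Ag-h_0\|^2=\|Ag\|^2-2av+v=(2a-1)(\sigma^2_{A,g}-v). \tag{4}$$

This proves the first assertion. If $g_0=-c\psi\in\mathscr G$, then $c<0$ by (2). Thus $A_0>0$ and $A_0g_0=h_0$, and this pair is admissible because it has $a=1$. The second assertion now follows from the first. ∎

EXAMPLES. Suppose that $M$ itself satisfies the bounds required of $M_g$ in (G1).

(i) *Normal errors.* For the standard normal density, $\psi(y)=y$ and $M_\psi=M$. Hence $\psi\in\mathscr G$ and $h_0(y)=y/\alpha$.

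(ii) *Bounded scores.* Let $f$ be even, positive and absolutely continuous, with $\psi$ bounded and nondecreasing. The function $\lambda(t)=E\psi(\varepsilon+t)$ is nondecreasing and vanishes at zero. Its derivative $-\int\psi(y)f'(y-t)\,dy$ is bounded and equals $I$ at zero. Hence $M_\psi=\lambda\circ M$ satisfies (G1). The remaining conditions follow from the boundedness of $\psi$ and the continuity of translation in $L^1$.

This gives $h_0(y)=\alpha^{-1}\operatorname{sign}y$ for the double exponential density, and $h_0(y)=3\alpha^{-1}\tanh(y/2)$ for the logistic density. Both cases are discussed in [2]. They need the weaker form (G1), since a bounded $M_\psi$ has no linear lower bound.

**4. A normality result.** Besides Lindeberg's theorem for independent summands and the continuity of translation in $L^1(\mathbb R)$, we use three textbook facts.

- A nonnegative supermartingale converges a.s. to a finite limit.
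- Almost sure convergence is uniform on events of probability arbitrarily close to one (Egorov).
- If $U_n\to U$ in probability and $EU_n^2\to EU^2<\infty$, then $E(U_n-U)^2\to0$ (Riesz).

THEOREM 2. *Assume* (A 1) *and* (A 2). *For every admissible pair, $n^{1/2}(X_n-\theta)$ converges in law to $N(0,\sigma^2_{A,g})$.*

PROOF. Take $\theta=0$, and write $h=Ag$, $m=AM_g$ and $Z_k=h(Y_k)-m(X_k)$. Then $m'(0)=a$ and

$$X_{k+1}=X_k-k^{-1}\{m(X_k)+Z_k\}. \tag{5}$$

Let $E_k$ denote expectation given $\varepsilon_1,\cdots,\varepsilon_{k-1}$. We have $E_kZ_k=0$, and $E_kZ_k^2$ is bounded by a constant, by (G2).

We shall use the weights $w_{nk}=n^{1/2-a}k^{a-1}$, $1\le k\le n$. Comparison with an integral shows that $n^{-q}\sum_{k\le n}k^{q-1}c_k\to c/q$ whenever $q>0$ and $c_k\to c$. Taking $q=2a-1$ and $q=a-\frac12$ gives

$$\sum_k w_{nk}^2c_k\to\frac{c}{2a-1},\qquad \sum_k w_{nk}k^{-1/2}c_k\to\frac{2c}{2a-1}. \tag{6}$$

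(a) *Consistency.* By (5), (G1) and (G2), there is a constant $C$ such that

$$E_k(1+X_{k+1}^2)\le(1+Ck^{-2})(1+X_k^2)-2k^{-1}X_km(X_k).$$

Therefore

$$(1+X_k^2)\prod_{j\ge k}(1+Cj^{-2})+2\sum_{j<k}j^{-1}X_jm(X_j)$$

is a nonnegative supermartingale. Almost surely, then, the series of nonnegative terms converges and $X_k^2$ has a finite limit. By (G1), a positive limit would make the series diverge. Hence $X_k\to0$ a.s.

(b) *Telescoping.* Read $m(x)/x$ as $a$ at $x=0$, and put

$$\delta_k=k\{1-(1-k^{-1})^a\}-m(X_k)/X_k.$$

Both terms are uniformly bounded and tend to $a$ a.s., so $\delta_k\to0$ a.s. Equation (5) can be written

$$k^aX_{k+1}-(k-1)^aX_k=k^{a-1}(\delta_kX_k-Z_k).$$

Summing over $k\le n$ gives

$$n^{1/2}X_{n+1}=R_n-S_n,\qquad R_n=\sum_kw_{nk}\delta_kX_k,\qquad S_n=\sum_kw_{nk}Z_k. \tag{7}$$

The $Z_k$ are orthogonal, so $ES_n^2$ is bounded by (6). Let $L=\sup_nE|S_n|<\infty$.

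We show that $R_n\to0$ in probability. By Egorov's theorem, choose an event $B$ of probability as close to one as desired, such that $d_k=\sup_B|\delta_k|\to0$. Define the finite numbers

$$u_n=\max_{k\le n}k^{1/2}E(|X_k|1_B),\qquad \gamma_n=\sum_kw_{nk}k^{-1/2}d_k.$$

Then $E(|R_n|1_B)\le\gamma_nu_n$, and $\gamma_n\to0$ by (6). As soon as $\gamma_n\le\frac14$, equation (7) gives

$$(n+1)^{1/2}E(|X_{n+1}|1_B)\le2(\gamma_nu_n+L)\le\max(u_n,4L).$$

Thus $u_{n+1}\le\max(u_n,4L)$ for all large $n$, so $u_n$ is bounded and $E(|R_n|1_B)\to0$. Since $P(B)$ is arbitrarily close to one, $R_n\to0$ in probability. (The event $B$ may depend on the whole path, because orthogonality was used before restricting to $B$.)

(c) *Passage to independent summands.* Let $b=\arctan h$. As $t\to0$,

$$E|b(\varepsilon+t)-b(\varepsilon)|\le\int|(bf)(y+t)-(bf)(y)|\,dy+\frac\pi2\int|f(y+t)-f(y)|\,dy\to0.$$

Hence $h(\varepsilon+t)\to h(\varepsilon)$ in probability. By (G3) and Riesz's theorem, the convergence also holds in mean square.

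Given the past, $D_k=Z_k-h(\varepsilon_k)$ is the centered version of $h(\varepsilon_k+M(X_k))-h(\varepsilon_k)$. Its conditional variance is bounded by (G2), and tends to zero a.s. because $M(X_k)\to0$. So $ED_k^2\to0$. The $D_k$ are orthogonal, and (6) gives

$$E\Big(\sum_kw_{nk}D_k\Big)^2=\sum_kw_{nk}^2ED_k^2\to0.$$

Together with (b), this proves

$$n^{1/2}X_{n+1}=-\sum_kw_{nk}h(\varepsilon_k)+o_P(1). \tag{8}$$

The $h(\varepsilon_k)$ are i.i.d. with mean zero. By (6), the variance of the sum in (8) tends to $\|h\|^2/(2a-1)=\sigma^2_{A,g}$. Moreover $w_n^*=\max_kw_{nk}=\max(n^{1/2-a},n^{-1/2})\to0$. For each $\eta>0$, the Lindeberg sum is therefore at most

$$\Big(\sum_kw_{nk}^2\Big)\,E\big[h^2(\varepsilon)\,1\{|h(\varepsilon)|>\eta/w_n^*\}\big]\to0.$$

Lindeberg's theorem completes the proof. ∎

REMARK. Sacks's theorem, as quoted in [2], requires $2AK>1$, where $K$ is a global lower bound for $M_g(x)/(x-\theta)$. This can fail at the optimal gain. For standard normal errors, $g(y)=y$ and $M(x)=(x+3\tanh x)/4$, one has $A_0=1$ and $K\le\frac14$. Theorem 2 covers every admissible pair, including the optimal one. That the local slope is the relevant one has been known since Hodges and Lehmann [9].

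## REFERENCES

[1] Abdelhamid, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

[2] Anbar, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.* **1** 1175–1184.

[3] Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer, Berlin.

[4] Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** 382–386.

[5] Devraj, A. M. and Meyn, S. P. (2017). Fastest convergence for Q-learning. arXiv:1707.03770.

[6] Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[7] Fabian, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

[8] Gladyshev, E. G. (1965). On stochastic approximation. *Theory Probab. Appl.* **10** 275–278.

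[9] Hodges, J. L., Jr. and Lehmann, E. L. (1956). Two approximations to the Robbins–Monro process. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 95–104.

[10] Kersting, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

[11] Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

[12] Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

[13] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[14] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic Press, New York.

[15] Ruppert, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

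[16] Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* **29** 373–405.
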